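# What the Follower Must Be Told in Min-Max Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a convex-concave min-max game, the maximizer has a single action that secures the value of the game against every action of the minimizer. This is no longer so when the minimizer (the leader) constrains the maximizer (the follower). Goktas and Greenwald approach such games with an oracle for the optimal KKT multipliers, and they observe that the multipliers need not determine the follower's action. We ask how much an oracle must tell the follower about the leader's move so that the follower can secure the Stackelberg value to within $\varepsilon$. For Lipschitz games with $K$ coupling constraints, a fixed Slater margin, and a $\mu$-strongly concave objective ($\mu\ge 0$), the answer is
$$K\log_2\frac{1}{\varepsilon(\mu+\varepsilon)}\pm O(K)\quad\text{bits}$$
in the worst case over all dimensions. Without strong concavity, the follower therefore needs twice as many bits as it takes to write down $K$ multipliers to precision $\varepsilon$, even in bilinear games. If the guarantee need only hold in expectation, the leading term is exactly halved. The optimal messages are decoded by a variant of gradient descent ascent in which the multipliers ascend. We also show that homogeneous Fisher markets are easier: with $n$ buyers, the leading term is $\frac n2\log_2\frac1\varepsilon$, whatever the number of goods.

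## 1 Introduction

The theory of convex-concave **min-max games**, $\min_{x\in X}\max_{y\in Y}f(x,y)$, rests on the minimax theorem. One way to read that theorem is as a statement about information. The maximizer can secure the value of the game while knowing nothing about the minimizer's move.

In a **min-max Stackelberg game** [7],
$$V^*=\min_{x\in X}\ \max_{y\in Y:\,g(x,y)\ge 0}f(x,y),\qquad g=(g_1,\dots,g_K),$$
the outer player, or leader, determines which actions are open to the inner player, or follower. The minimax theorem fails here, so the follower has to know something about $x$. Goktas and Greenwald [8] design gradient descent ascent (GDA) algorithms for these games around a **Lagrangian oracle**, which supplies the optimal Karush–Kuhn–Tucker (KKT) multipliers. Their running example shows that this information may be of no use to the follower.

**Example 1.1** ([8]). Let $X=Y=[-1,1]$, $f=x^2+y+1$, and $g=1-x-y$. The value is $7/4$, attained at $x=y=1/2$. An action that is feasible for every $x$ has $y\le0$, and it earns at most $1$ against $x=0$. The optimal multiplier is $\lambda^*=1$, but $f+\lambda^*g=x^2-x+2$ does not depend on $y$.

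This raises the question of what an oracle for the follower would have to say. *How many bits about the leader's move does the follower need in order to play a nearly feasible action worth at least $V^*-\varepsilon$?* A follower who receives $B$ bits chooses from a menu of $2^B$ actions fixed in advance. We are thus asking for the size of the smallest menu that secures the value. When $K=0$, the minimax theorem says that one action is enough.

A natural guess is one number per constraint, each to precision $\varepsilon$, for a total of about $K\log_2(1/\varepsilon)$ bits. This many bits do suffice if the constraints are additively separable or the objective is strongly concave. In general, we prove that the guess is off by a factor of exactly two. Table 1 summarizes our bounds, which match up to an additive $O(K)$ bits.

**Table 1.** Worst-case number of bits, in units of $\log_2(1/\varepsilon)$.

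| Objective | Deterministic guarantee | Guarantee in expectation |
|---|---|---|
| Concave in $y$, or even affine | $2K$ | $K$ |
| Strongly concave in $y$, with a fixed modulus | $K$ | $K/2$ |

We first prove a minimax theorem for strictly concave games: the follower loses none of the value if restricted to the saddle points of the Lagrangian, as the multipliers vary (Section 3). We then discretize this family optimally, and construct games in which no other menu does better (Section 4). Finally, we settle the same question for Fisher markets (Section 5).

**Related Work.** The failure of the minimax theorem under coupled constraints, and the Lagrangian duality that survives it, are studied by Goktas and Greenwald [7, 8] and by Tsaknakis, Hong, and Zhang [18]. Lagrangian oracles also appear in [9]. These papers concern the computation of equilibria. We do not use their convergence theorems.

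Our menus are the finitely adaptable policies of two-stage robust optimization, introduced by Bertsimas and Caramanis [1], with the leader in the role of nature. Kedad-Sidhoum, Medvedev, and Meunier [11] give conditions under which such policies are asymptotically optimal. Rezaei, Wei, and Han [16] bound the error of $N$ policies by $O(N^{-\alpha/n})$, where $\alpha$ is a Hölder exponent and $n$ is the dimension of the uncertainty. For convex-concave problems, our results give the rate $N^{-1/(2K)}$, which involves neither player's dimension, and they show that this rate is optimal. Bounds for integer recourse, which do depend on the dimension, are due to Hanasusanto, Kuhn, and Wiesemann [10] and Kurtz [12]. El Housni and Goyal [6] show that polynomially many policies may barely improve on one when the number of constraints grows.

The closest technique to ours is that of Cummings, Ligett, Radhakrishnan, Roth, and Wu [4]. They coordinate agents on a solution of a convex program by regularizing it and broadcasting rounded multipliers, and we borrow this idea. Their agents know their own objectives and constraints, whereas our follower does not, since both depend on $x$. Moreover, with regularization of order $\varepsilon$, their stability estimate calls for multipliers of precision $\varepsilon^3$, whereas our messages have the optimal precision $\varepsilon^2$. Our use of the minimax theorem for one weight vector at a time follows Blackwell [2], and our parametrization of the multipliers is in the spirit of Minty [13]. The lower bound is built from Fourier features of the kind used in [15].

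## 2 Preliminaries

**Notation.** Norms are Euclidean, or the induced operator norms, unless marked $\|\cdot\|_1$. Inequalities between vectors are coordinatewise, as are $u_+=\max\{u,0\}$ and $u_-=\max\{-u,0\}$. We write $\mathbf 1$ for the vector of ones, $\Pi_C$ for projection onto $C$, and $\Delta(S)$ for the probability simplex on a finite set $S$.

**Problem Definition.** A game $(X,Y,f,g)$ has non-empty compact convex strategy sets in Euclidean spaces, and $K\ge1$ constraints. Its value function is $V(x)=\max\{f(x,y):y\in Y,\ g(x,y)\ge0\}$, and its value is $V^*=\min_xV(x)$. Its Lagrangian is $\mathcal L_x(y,\lambda)=f(x,y)+\lambda\cdot g(x,y)$.

An action $y\in Y$ is **$\varepsilon$-secure** against $x$ if
$$f(x,y)\ge V^*-\varepsilon\quad\text{and}\quad\|g(x,y)_-\|\le\varepsilon .$$
We use three kinds of menus, each a finite set $M\subset Y$.

- An **$\varepsilon$-menu** contains an $\varepsilon$-secure action against every $x\in X$.
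- A **feasible $\varepsilon$-menu** contains, for every $x$, such an action that also satisfies $g(x,y)\ge0$.
- A **randomized $\varepsilon$-menu** supports, for every $x$, a distribution with $\mathbb E f(x,y)\ge V^*-\varepsilon$ and $\|(\mathbb E g(x,y))_-\|\le\varepsilon$.

An oracle that sees $x$ can name an item of $M$, or a sampled item, using $\lceil\log_2|M|\rceil$ bits. If $V(x)\le V^*+\varepsilon$, then the item supplied by a feasible $\varepsilon$-menu is a $2\varepsilon$-best response. Together with $x$, it forms an $(\varepsilon,2\varepsilon)$-Stackelberg equilibrium in the sense of [8].

**Mathematical Preliminaries.** Besides Brouwer's fixed point theorem and Berge's maximum theorem, we use the following standard facts.

- *Minimax theorem* [17]. A continuous convex-concave function on a product of compact convex sets has $\min\max=\max\min$.
- *Strong duality* [3]. If $f(x,\cdot)$ and $g(x,\cdot)$ are continuous and concave, and $g(x,y)>0$ for some $y\in Y$, then $V(x)=\min_{\lambda\ge0}\max_{y\in Y}\mathcal L_x(y,\lambda)$.
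- *Nets.* If $A\subset\mathbb R^K$ lies in a ball of radius $\rho$, then a maximal $r$-separated subset of $A$ is an $r$-net of $A$ with at most $(1+2\rho/r)^K$ points.
- *Volumes.* In $\mathbb R^K$, a Euclidean ball of radius $r$ has volume between $(2r/\sqrt K)^K$ and $(5r/\sqrt K)^K$. An $\ell_1$ ball of radius $r$ has volume $(2r)^K/K!\le(2er/K)^K$.

## 3 A Minimax Theorem for Dependent Strategy Sets

In this section and the next, we work under the following assumption, with parameters $\sigma\in(0,1]$ and $\mu\in[0,1]$.

**Assumption 3.1.**

1. (Slater margin.) For all $x\in X$ and all $u\in\mathbb R^K_+$ with $\|u\|\le\sigma$, some $y\in Y$ satisfies $g(x,y)\ge u$.
2. The functions $f,g_1,\dots,g_K$ are continuous, convex in $x$, and concave in $y$. Moreover, $f(x,y)+\frac\mu2\|y\|^2$ is concave in $y$.
3. The set $Y$ lies in the unit ball, $|f|\le1$, and $\|g\|\le1$. For every $x$, the maps $f(x,\cdot)$ and $g(x,\cdot)$ are $1$-Lipschitz.

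By compactness, Slater's condition at every $x$ implies Part 1 for some $\sigma>0$. Part 3 is a normalization, which any game that is uniformly Lipschitz in $y$ meets after rescaling. We assume no differentiability.

For $\lambda\ge0$, define
$$\psi(y,\lambda)=\min_{x\in X}\mathcal L_x(y,\lambda),\qquad\varphi(\lambda)=\max_{y\in Y}\psi(y,\lambda),$$
and let $\Lambda=\{\lambda\ge0:\|\lambda\|\le5/\sigma\}$. If $f$ is strictly concave in $y$, then $\psi(\cdot,\lambda)$ has a unique maximizer $y(\lambda)$. This is the follower's half of a saddle point of the Lagrangian, so it is the action that the Lagrangian GDA algorithm of [8] seeks when its oracle reports $\lambda$.

The actions $y(\lambda)$ are defined without reference to the leader's actual move. Nonetheless, one of them always secures the value. The proof is in Appendix A.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds and that $f$ is strictly concave in $y$. For every $x\in X$ and every $u\in\mathbb R^K$ with $\|u\|\le\sigma/2$, there is a $\lambda\in\Lambda$ such that*
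$$g(x,y(\lambda))\ge u\quad\text{and}\quad f(x,y(\lambda))\ge V^*-4\|u\|/\sigma .$$
*In particular, taking $u=0$,*
$$\min_{x\in X}\ \max_{y\in Y:\,g(x,y)\ge0}f(x,y)=\min_{x\in X}\ \max_{\lambda\in\Lambda:\,g(x,y(\lambda))\ge0}f(x,y(\lambda)).$$

The single optimal action of the classical theorem is thus replaced by a $K$-parameter family. The vector $\lambda$ that works against $x$ comes from a fixed point argument, and it need not be a KKT multiplier at $x$.

## 4 Optimal Oracles for the Follower

To obtain a finite menu, one could round $\lambda$. However, for $\mu>0$, the standard stability estimate says only that $y(\lambda)$ is Hölder continuous with exponent $1/2$. This leads to menus of size roughly $(\mu\varepsilon^2)^{-K}$, which is not optimal. We instead parametrize the same family in a Lipschitz manner.

Suppose that $\mu>0$. Given a message $\zeta\in\mathbb R^K$, the follower solves the following game against an imagined leader:
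$$\max_{(y,\lambda)\in Y\times\Lambda}\ \min_{x\in X}\ \mathcal L_x(y,\lambda)-\frac2\mu\|\lambda-\zeta\|^2. \tag{1}$$
In the gradient descent descent ascent algorithm of [8], the multipliers descend together with the leader, and the resulting problem is non-convex. In (1) they ascend together with the follower, and the problem is convex-concave. To state this precisely, let
$$Q(y,\lambda)=\frac\mu4\|y\|^2+\frac1\mu\|\lambda\|^2,\qquad\text{so that}\qquad Q(y,\lambda)\ge\|y\|\,\|\lambda\| .$$
All proofs for this section are in Appendix B.

**Lemma 4.1.** *Suppose that Assumption 3.1 holds with $\mu>0$. Then the objective in (1) is jointly concave in $(y,\lambda)$, and (1) has a unique maximizer $(y_\zeta,\lambda_\zeta)$, where $y_\zeta=y(\lambda_\zeta)$. Moreover:*

*(a) For two messages that differ by $\Delta\zeta$, the differences $\Delta y$ and $\Delta\lambda$ between the maximizers satisfy*
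$$Q(\Delta y,\Delta\lambda)\le\frac2\mu\,\Delta\lambda\cdot\Delta\zeta,\qquad\|\Delta y\|\le\frac2\mu\|\Delta\zeta\|,\qquad\|\Delta\lambda\|\le2\|\Delta\zeta\| .$$

*(b) Every $\lambda\in\Lambda$ equals $\lambda_\zeta$ for some $\zeta$ with $\|\zeta-\lambda\|\le\mu/4$.*

When $f$ and $g$ are continuously differentiable, the follower can therefore decode a message with ordinary simultaneous GDA.

**Algorithm 1: Gradient Descent Ascent Ascent (GD2A)**

> **Inputs:** message $\zeta$, step size $\eta$, horizon $T$, and $(x^{(1)},y^{(1)},\lambda^{(1)})\in X\times Y\times\Lambda$
>
> For $j=1,\dots,T-1$:
>
> 1. $x^{(j+1)}=\Pi_X\big[x^{(j)}-\eta\nabla_x\mathcal L_{x^{(j)}}(y^{(j)},\lambda^{(j)})\big]$
> 2. $y^{(j+1)}=\Pi_Y\big[y^{(j)}+\eta\nabla_y\mathcal L_{x^{(j)}}(y^{(j)},\lambda^{(j)})\big]$
> 3. $\lambda^{(j+1)}=\Pi_\Lambda\big[\lambda^{(j)}+\eta\big(g(x^{(j)},y^{(j)})-\frac4\mu(\lambda^{(j)}-\zeta)\big)\big]$
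>
> **Output:** $\bar y=\frac1T\sum_{j=1}^T y^{(j)}$

Let $D$ be the diameter of $X\times Y\times\Lambda$, and let $G$ bound the gradient of the objective in (1). With $\eta=D/(G\sqrt T)$, the usual analysis of GDA (see [14]) bounds the duality gap of the average iterates by $DG/\sqrt T$. Inequality (4) in the appendix then gives $\|\bar y-y_\zeta\|^2\le4DG/(\mu\sqrt T)$.

Our menus consist of the actions $y_\zeta$ of a slightly regularized game, with $\zeta$ ranging over a net. Their size is governed by
$$\kappa=\frac1{\varepsilon(\mu+\varepsilon)} .$$

**Theorem 4.2.** *Let $0<\varepsilon\le1$. Every game that satisfies Assumption 3.1, with $\mu=0$ allowed, has*

*(a) an $\varepsilon$-menu of size at most $(208\,\kappa/\sigma)^K$;*

*(b) a feasible $\varepsilon$-menu of size at most $(1040\sqrt K\,\kappa/\sigma^2)^K$;*

*(c) a randomized $\varepsilon$-menu of size at most $(74\sqrt\kappa/\sigma)^K$, whose distributions satisfy $\mathbb E g(x,y)\ge0$ exactly.*

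For $\mu=0$, part (a) uses on the order of $\varepsilon^{-2K}$ actions. This may look like an artifact of regularization, especially since separable constraints, including the linear constraints of [18], need far fewer.

**Proposition 4.3.** *If Assumption 3.1 holds and $g(x,y)=a(x)+b(y)$, then for $0<\varepsilon\le1$ there is an $\varepsilon$-menu of size at most $(5/\varepsilon)^K$.*

Our main result is that Theorem 4.2 is optimal once the leader can affect the coefficients of the follower's constraints.

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. For all $K\ge1$, $0\le\mu\le1/8$, and $0<\varepsilon\le1/3200$, some game satisfies Assumption 3.1 with $\sigma=1/4$ and is such that*

*(a) every $\varepsilon$-menu has size at least $(c\kappa)^K$;*

*(b) every randomized $\varepsilon$-menu has size at least $(c\sqrt\kappa)^K$.*

*In this game $X$ is a simplex and $Y$ is a ball. If $\mu=0$, then $f$ and $g$ are affine in each player's action.*

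Fix $\sigma\le1/4$, and let $\mu$ and $\varepsilon$ lie in the range above. Together, the two theorems show that the worst-case message length is $K\log_2\kappa\pm O(K)$ for a deterministic guarantee and $\frac K2\log_2\kappa\pm O(K)$ for a guarantee in expectation. The implied constants depend only on $\sigma$.

The hard game also explains the factor of two. For $\mu=0$, a change of order $\varepsilon$ in the multipliers moves the follower's secure actions by a constant distance. The first $K\log_2(1/\varepsilon)$ bits therefore only locate the right region of $Y$. Within that region the Lagrangian is flat up to $O(\varepsilon)$, much as in Example 1.1. Another $K\log_2(1/\varepsilon)$ bits are needed to find a point at which all $K$ constraints are nearly tight.

## 5 Application to Fisher Markets

Consider a Fisher market with $n$ buyers and $m$ goods, each in unit supply. Buyer $i$ has a budget $b_i>0$, where $\sum_ib_i=1$. Her utility function $u_i:\mathbb R^m_+\to\mathbb R_+$ is continuous, concave, homogeneous of degree one, and not identically zero. Such a market has a competitive equilibrium $(p^*,z^*)$ [5]. That is, each bundle $z_i^*$ maximizes $u_i$ subject to $p^*\cdot z_i\le b_i$, and $\sum_iz_i^*\le\mathbf 1$, with equality for every good whose price is positive.

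The associated game [7, 8] is
$$\min_{p\in P}\ \max_{z\ge0:\ p\cdot z_i\le b_i\ \forall i}\ \sum_jp_j+\sum_ib_i\log u_i(z_i). \tag{2}$$
We take the compact price set $P=\{p\ge0:\sum_jp_j\le2\}$, which contains $p^*$.

This game has $K=n$ bilinear constraints, so Table 1 might suggest the exponent $2n$. However, homogeneity, which yields a closed-form Lagrangian oracle in [8], helps here too. It is enough to tell each buyer what her equilibrium bundle currently costs, and to say so precisely only when that cost is close to her budget. We prove the following directly in Appendix C, without Assumption 3.1.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for $0<\varepsilon\le1/4$, the game (2) has a feasible $\varepsilon$-menu of size at most*
$$\prod_{i=1}^nC\Big(\varepsilon^{-1/2}+\log\frac1{b_i}\Big).$$
*For every $n$, there is a market with linear utilities and equal budgets in which every feasible $\varepsilon$-menu has size at least $(e\sqrt\varepsilon)^{-n}$.*

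## 6 Conclusion

We have measured the failure of the minimax theorem in min-max Stackelberg games by the number of bits that the follower needs. We determined this number up to an additive $O(K)$. The factor-two gap between concave and strongly concave games shows that the degeneracy of the Lagrangian observed in [8] has a worst-case cost that no choice of oracle avoids.

Two questions remain open. First, our bounds concern the length of the message. The oracle can find a message by scanning the menu, but this takes time exponential in $K$, and we do not know whether optimal messages can be found much faster. Second, the dimension of our hard games grows as $\varepsilon\to0$. We do not know whether a single finite-dimensional game can attain the exponent $2K$.

## A Omitted Proofs: Section 3

**Lemma A.1.** *Under Assumption 3.1, $\varphi$ is $1$-Lipschitz, and $\varphi(\lambda)\ge\max\{V^*,\ \sigma\|\lambda\|-1\}$ for all $\lambda\ge0$.*

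*Proof.* The Lipschitz bound follows from $\|g\|\le1$. By the minimax theorem, $\varphi(\lambda)=\min_x\max_y\mathcal L_x(y,\lambda)$. Fix $x$. A feasible best response $y$ has $\mathcal L_x(y,\lambda)\ge V(x)\ge V^*$. For $\lambda\neq0$, an action $y$ with $g(x,y)\ge\sigma\lambda/\|\lambda\|$ has $\mathcal L_x(y,\lambda)\ge\sigma\|\lambda\|-1$. For $\lambda=0$, this second bound is immediate. ∎

*Proof of Theorem 3.2.* The function $\psi$ is continuous. It is strictly concave in $y$, being an attained minimum of strictly concave functions. Hence $y(\lambda)$ is unique, and it is continuous by Berge's theorem.

Fix $x$ and $u$. By Brouwer's theorem, the map
$$\lambda\mapsto\Pi_\Lambda\big[\lambda-g(x,y(\lambda))+u\big]$$
has a fixed point $\lambda\in\Lambda$. Write $y=y(\lambda)$. The fixed point condition says that
$$(\lambda'-\lambda)\cdot(g(x,y)-u)\ge0\quad\text{for all }\lambda'\in\Lambda. \tag{3}$$
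Taking $\lambda'=0$ gives $\lambda\cdot g(x,y)\le\lambda\cdot u$. Since $\mathcal L_x(y,\lambda)\ge\psi(y,\lambda)=\varphi(\lambda)$, it follows that
$$f(x,y)\ge\varphi(\lambda)-\|\lambda\|\,\|u\| .$$

By Lemma A.1 and $\|u\|\le\sigma/2$, the right side is at least $\sigma\|\lambda\|/2-1$. As $f\le1$, we obtain $\|\lambda\|\le4/\sigma$. The other bound in Lemma A.1 now gives $f(x,y)\ge V^*-4\|u\|/\sigma$.

Finally, since $\|\lambda\|<5/\sigma$, any coordinate of $\lambda$ can be increased slightly without leaving $\Lambda$. Thus (3) gives $g(x,y)\ge u$. ∎

## B Omitted Proofs: Section 4

*Proof of Lemma 4.1.* Fix $x$, and write $g(y)$ for $g(x,y)$. Take two points $w_i=(y_i,\lambda_i)\in Y\times\Lambda$, $i=0,1$, with differences $\Delta y$ and $\Delta\lambda$. For $\theta\in[0,1]$, let $w_\theta=(y_\theta,\lambda_\theta)=(1-\theta)w_0+\theta w_1$. Since $\lambda_\theta\ge0$ and $g$ is concave,
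$$\begin{aligned}\lambda_\theta\cdot g(y_\theta)&\ge\lambda_\theta\cdot\big((1-\theta)g(y_0)+\theta g(y_1)\big)\\&=(1-\theta)\lambda_0\cdot g(y_0)+\theta\lambda_1\cdot g(y_1)-\theta(1-\theta)\,(\lambda_1-\lambda_0)\cdot\big(g(y_1)-g(y_0)\big).\end{aligned}$$
The last inner product is at most $\|\Delta\lambda\|\|\Delta y\|\le Q(\Delta y,\Delta\lambda)$. Meanwhile, $f(x,y)-\frac2\mu\|\lambda-\zeta\|^2$ exceeds its linear interpolation at $w_\theta$ by at least $2\theta(1-\theta)Q(\Delta y,\Delta\lambda)$. So, for each $x$, the objective $F$ of (1) satisfies
$$F(w_\theta)\ge(1-\theta)F(w_0)+\theta F(w_1)+\theta(1-\theta)Q(w_1-w_0).$$

This inequality passes to the minimum over $x$, which is $H_\zeta(y,\lambda)=\psi(y,\lambda)-\frac2\mu\|\lambda-\zeta\|^2$. Hence $H_\zeta$ has a unique maximizer $w_\zeta=(y_\zeta,\lambda_\zeta)$, and necessarily $y_\zeta=y(\lambda_\zeta)$. Taking $w_0=w_\zeta$ and letting $\theta\to0$ yields
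$$H_\zeta(w_\zeta)-H_\zeta(w)\ge Q(w-w_\zeta)\quad\text{for all }w\in Y\times\Lambda. \tag{4}$$

(a) Apply (4) to $\zeta$ with $w=w_{\zeta'}$, and to $\zeta'$ with $w=w_\zeta$, and add. The $\psi$ terms cancel, leaving $2Q(\Delta y,\Delta\lambda)\le\frac4\mu\Delta\lambda\cdot\Delta\zeta$. This is the first claim. It rearranges to
$$\frac{\mu^2}4\|\Delta y\|^2+\|\Delta\lambda-\Delta\zeta\|^2\le\|\Delta\zeta\|^2,$$
which gives the other two.

(b) For every $\zeta$, the function $\lambda\mapsto\max_yH_\zeta(y,\lambda)=\varphi(\lambda)-\frac2\mu\|\lambda-\zeta\|^2$ is concave on $\Lambda$. Suppose that $\varphi$ is differentiable at an interior point $\lambda$ of $\Lambda$, and set $\zeta=\lambda-\frac\mu4\nabla\varphi(\lambda)$. The concave function then has zero gradient at $\lambda$, so $\lambda_\zeta=\lambda$. Also $\|\zeta-\lambda\|\le\mu/4$, by Lemma A.1.

Such points are dense in $\Lambda$, because $\varphi$ is Lipschitz. For a general $\lambda\in\Lambda$, approximate it by such points, pass to a convergent subsequence of their messages, and use the continuity from (a). ∎

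*Proof of Theorem 4.2.* **Regularization.** Replace $f$ by $\tilde f=\frac12\big(f-\frac\varepsilon2\|y\|^2\big)$. The new game satisfies Assumption 3.1 with modulus $\tilde\mu=(\mu+\varepsilon)/2\in(0,1]$, and its value is $\tilde V^*\ge\frac12(V^*-\frac\varepsilon2)$. Put $\delta=\varepsilon/4$. Since $f\ge2\tilde f$, the bound $\tilde f\ge\tilde V^*-\delta$ implies $f\ge V^*-\varepsilon$, and likewise in expectation.

It therefore suffices to construct $\delta$-menus for the new game. We drop the tildes, keeping the original value of $\kappa$, so that now $\mu\delta=1/(8\kappa)\le1/4$.

For $r\le1$, let $Z_r$ be an $r$-net of the ball of radius $6/\sigma$ about the origin of $\mathbb R^K$, with $|Z_r|\le(13/(\sigma r))^K$. In each part, the menu is $\{y_\zeta:\zeta\in Z_r\}$ for a suitable $r$. By Lemma 4.1, every $y(\lambda)$ with $\lambda\in\Lambda$ is within distance $2r/\mu$ of this menu.

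**(a)** Take $r=\mu\delta/2=1/(16\kappa)$. Given $x$, apply Theorem 3.2 with $u=0$. A menu item within distance $\delta$ of the resulting $y(\lambda)$ is $\delta$-secure, by the Lipschitz bounds.

**(b)** Let $\gamma=\sigma\delta/(5\sqrt K)$, and take $r=\mu\gamma/2$. Apply Theorem 3.2 with $u=\gamma\mathbf 1$, which has norm $\sigma\delta/5$. A menu item within distance $\gamma$ of $y(\lambda)$ is feasible. Its payoff is at least $V^*-4\delta/5-\gamma\ge V^*-\delta$.

**(c)** Take $r=\sqrt{\mu\delta}/2=1/\sqrt{32\kappa}\le1/4$, and fix $x$. We first show that
$$\max_{\zeta\in Z_r}\mathcal L_x(y_\zeta,\lambda)\ge\max\{V^*,\ \sigma\|\lambda\|-2\}-\delta\quad\text{for all }\lambda\in\Lambda. \tag{5}$$
Given $\lambda$, let $\zeta_0$ be a message for it as in Lemma 4.1(b), and let $g_0=g(x,y_{\zeta_0})$. We shift $\zeta_0$ against $g_0$ before rounding it. The point $\zeta_0-\frac\mu4g_0$ has norm at most $5/\sigma+1/2\le 6/\sigma$, so some $\zeta\in Z_r$ satisfies
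$$\zeta-\zeta_0=-\frac\mu4g_0+h,\qquad\|h\|\le r .$$
Put $\Delta y=y_\zeta-y_{\zeta_0}$, $\Delta\lambda=\lambda_\zeta-\lambda$, and $Q=Q(\Delta y,\Delta\lambda)$. Lemma 4.1(a) gives $\|\Delta\lambda\|\le1$ and
$$-\Delta\lambda\cdot g_0\ge2Q-\frac{4r}\mu\|\Delta\lambda\| .$$
Therefore
$$\begin{aligned}\mathcal L_x(y_\zeta,\lambda)&=\mathcal L_x(y_\zeta,\lambda_\zeta)-\Delta\lambda\cdot g(x,y_\zeta)\\&\ge\varphi(\lambda_\zeta)-\Delta\lambda\cdot g_0-\|\Delta\lambda\|\|\Delta y\|\\&\ge\varphi(\lambda_\zeta)+Q-\frac{4r}\mu\|\Delta\lambda\|\\&\ge\varphi(\lambda_\zeta)+\frac{\|\Delta\lambda\|^2-4r\|\Delta\lambda\|}\mu\ \ge\ \varphi(\lambda_\zeta)-\frac{4r^2}\mu .\end{aligned}$$
Since $4r^2/\mu=\delta$ and $\|\lambda_\zeta\|\ge\|\lambda\|-1$, Lemma A.1 yields (5).

Now let $(\pi,\lambda)$ be a saddle point of $\mathbb E_{\zeta\sim\pi}\mathcal L_x(y_\zeta,\lambda)$, where $\pi\in\Delta(Z_r)$ maximizes and $\lambda\in\Lambda$ minimizes. The saddle value equals the left side of (5). Comparing with the multiplier $0$ shows that it is at most $\mathbb E_\pi f(x,y_\zeta)$, which is at most $1$.

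Hence $\mathbb E_\pi f(x,y_\zeta)\ge V^*-\delta$, and $\sigma\|\lambda\|\le3+\delta<5$. Every coordinate of $\lambda$ can thus be increased within $\Lambda$, and the minimality of $\lambda$ forces $\mathbb E_\pi g(x,y_\zeta)\ge0$.

Substituting the three values of $r$ into $(13/(\sigma r))^K$ gives the stated sizes. ∎

*Proof of Proposition 4.3.* Shift $a$ and $b$ so that $b$ vanishes at some point of $Y$. Then $\|a\|\le1$, so $a(X)$ contains an $(\varepsilon/2)$-net of itself with at most $(5/\varepsilon)^K$ points. For each net point $q$, the sets
$$X_q=\{x\in X:\|(a(x)-q)_+\|\le\varepsilon/2\},\qquad Y_q=\{y\in Y:\|(q+b(y))_-\|\le\varepsilon/2\}$$
are compact and convex, and $X_q$ is non-empty. If $x\in X_q$ and $y$ is feasible for $x$, then $q+b(y)\ge q-a(x)$, so $y\in Y_q$. Thus $\min_{X_q}\max_{Y_q}f\ge V^*$.

By the minimax theorem, some $y_q\in Y_q$ has $f(x,y_q)\ge V^*$ for all $x\in X_q$. Whenever $\|a(x)-q\|\le\varepsilon/2$, we have $x\in X_q$ and $\|g(x,y_q)_-\|\le\varepsilon$. The actions $y_q$ therefore form an $\varepsilon$-menu. ∎

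The lower bound uses a $K$-dimensional surface on the unit sphere of a Hilbert space. Part (b) of the next lemma is what prevents the leader from gaining by mixing.

**Lemma B.1.** *There are a real Hilbert space $\mathcal H$, unit vectors $v_t\in\mathcal H$, and linear maps $B_t:\mathcal H\to\mathbb R^K$, indexed by $t\in\mathbb R^K$, such that for all $s$ and $t$, with $d=\|s-t\|$:*

*(a) $B_tv_t=0$, $\|B_t\|\le1$, and $\|B_s-B_t\|\le\sqrt6\,d$;*

*(b) $(s-t)\cdot B_tv_s=1-\langle v_s,v_t\rangle=\frac12\|v_s-v_t\|^2$;*

*(c) $1-\langle v_s,v_t\rangle\ge d^2/(1+3d^2)$.*

*Proof.* Let $\xi$ be a standard Gaussian vector in $\mathbb R^K$, and let $\omega$ be an independent exponential variable with mean one. Let $\mathcal H$ be the space of square-integrable $\mathbb R^2$-valued functions of $(\xi,\omega)$. Define
$$v_t=\big(\cos(\omega\,\xi\cdot t),\ \sin(\omega\,\xi\cdot t)\big),\qquad v_t^\perp=\big(-\sin(\omega\,\xi\cdot t),\ \cos(\omega\,\xi\cdot t)\big),$$
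and $B_ty=\mathbb E\big[(v_t^\perp\cdot y)\,\xi\big]$.

(a) The identity $B_tv_t=0$ is immediate. The adjoint is $B_t^*q=(\xi\cdot q)v_t^\perp$, which has norm $\|q\|$. Using $\mathbb E\omega^2=2$, the Cauchy–Schwarz inequality, and the fourth moment of a Gaussian,
$$\|(B_s-B_t)^*q\|^2\le\mathbb E\big[\omega^2(\xi\cdot q)^2(\xi\cdot(s-t))^2\big]\le6\|q\|^2d^2 .$$

(b) Let $\alpha=\xi\cdot(s-t)$. Pointwise, $v_t\cdot v_s=\cos(\omega\alpha)$ and $v_t^\perp\cdot v_s=\sin(\omega\alpha)$. Their averages over $\omega$ are $1/(1+\alpha^2)$ and $\alpha/(1+\alpha^2)$, respectively. Hence both $(s-t)\cdot B_tv_s$ and $1-\langle v_s,v_t\rangle$ equal $\mathbb E[\alpha^2/(1+\alpha^2)]$.

(c) By the Cauchy–Schwarz inequality,
$$d^4=(\mathbb E\alpha^2)^2\le\mathbb E\Big[\frac{\alpha^2}{1+\alpha^2}\Big]\,\mathbb E\big[\alpha^2(1+\alpha^2)\big],$$
and the last factor equals $d^2+3d^4$. ∎

*Proof of Theorem 4.4.* **The game.** Put $\delta=4\varepsilon$ and $\nu=4\mu+400\delta$. Then $\nu\le1$ and $\nu\delta\le6400/\kappa$. Let $S$ be a maximal $\delta$-separated subset of the cube
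$$\mathcal C=\Big[\frac1{2\nu\sqrt K},\ \frac1{\nu\sqrt K}\Big]^K .$$
The balls of radius $\delta$ about the points of $S$ cover $\mathcal C$, so comparing volumes gives $|S|\ge(10\nu\delta)^{-K}$. For $t\in S$, the vector $\nu t$ has norm at most $1$, and each of its entries is at least $1/(2\sqrt K)$.

Let $E\subset\mathcal H$ be the finite-dimensional space spanned by the vectors $v_t$ and the ranges of the maps $B_t^*$, for $t\in S$. The follower chooses $(y,z)$ in the unit ball of $E\times\mathbb R^K$. For $t\in S$, define
$$\begin{aligned}G_t(y,z)&=B_ty+z,\\F_t(y,z)&=\nu\big(\langle v_t,y\rangle-1\big)+2\mu\big(1-\|y\|^2-\|z\|^2\big)-\nu t\cdot G_t(y,z).\end{aligned}$$
The leader chooses $x\in\Delta(S)$, and
$$f=\frac14\sum_{t\in S}x_tF_t,\qquad g=\frac14\sum_{t\in S}x_tG_t .$$

On the unit ball, $F_t$ and $G_t$ are bounded by $4$ and are $4$-Lipschitz. The objective $f$ is $\mu$-strongly concave in $(y,z)$. For $\|u\|\le1/4$, the action $(0,4u)$ gives $g=u$. Thus Assumption 3.1 holds with $\sigma=1/4$.

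Since $2\mu\le\nu/2$, the second term of $F_t$ is at most $\frac\nu2(1-\|y\|^2)$. It follows that
$$F_t(y,z)\le-\frac\nu2\|y-v_t\|^2-\nu t\cdot G_t(y,z). \tag{6}$$

**The value is zero.** Given $\lambda\ge0$, let $s=\lambda/\nu$, and let $y$ be the orthogonal projection of $v_s$ onto $E$. Then $\|y\|\le1$. For all $t\in S$, we also have $\langle v_t,y\rangle=\langle v_t,v_s\rangle$ and $B_ty=B_tv_s$. By Lemma B.1(b),
$$F_t(y,0)+\lambda\cdot G_t(y,0)\ge\nu\big(\langle v_t,v_s\rangle-1\big)+\nu(s-t)\cdot B_tv_s=0 .$$
Averaging over $t$ shows that $\mathcal L_x((y,0),\lambda)\ge0$ for every $x\in\Delta(S)$. As $\lambda$ was arbitrary, strong duality gives $V(x)\ge0$ for every $x$. At a vertex of $\Delta(S)$, inequality (6) gives $V\le0$. Hence $V^*=0$, and every vertex is optimal for the leader.

**(a)** Suppose that $(y,z)$ is $\varepsilon$-secure against the vertex $t$. This means that $F_t\ge-\delta$ and $\|(G_t)_-\|\le\delta$. By (6),
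$$\frac\nu2\|y-v_t\|^2+\nu t\cdot(G_t)_+\le\delta+\nu t\cdot(G_t)_-\le2\delta .$$
Both terms on the left are non-negative, so $\|(G_t)_+\|_1\le4\delta\sqrt K$. Since also $\|(G_t)_-\|_1\le\delta\sqrt K$, we obtain
$$\|y-v_t\|\le2\sqrt{\delta/\nu}\le\frac1{10},\qquad\|G_t(y,z)\|_1\le5\delta\sqrt K. \tag{7}$$

Suppose that the same action is also $\varepsilon$-secure against a vertex $s\ne t$, and let $d=\|s-t\|$. Then $\|v_s-v_t\|\le1/5$, so Lemma B.1 gives $d^2/(1+3d^2)\le1/50$. Equivalently, $1+3d^2\le50/47$. Parts (b) and (c) of the lemma then give $\|B_tv_s\|\ge\frac{47}{50}d$. Since $B_sv_s=0$,
$$\|G_t(y,z)-G_s(y,z)\|=\|B_tv_s+(B_t-B_s)(y-v_s)\|\ge\Big(\frac{47}{50}-\frac{\sqrt6}{10}\Big)d\ge\frac\delta2 .$$

Now consider all vertices $t$ against which a fixed action $(y,z)$ is $\varepsilon$-secure. The open balls of radius $\delta/4$ about the points $G_t(y,z)$ are disjoint, and each has volume at least $(\delta/(2\sqrt K))^K$. By (7), they lie in the $\ell_1$ ball of radius $\frac{21}4\delta\sqrt K$, whose volume is at most $(29\delta/\sqrt K)^K$.

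One action is therefore secure against at most $58^K$ vertices. Every $\varepsilon$-menu has size at least
$$\frac{|S|}{58^K}\ge(580\,\nu\delta)^{-K}\ge\Big(\frac\kappa{580\cdot6400}\Big)^K .$$

**(b)** Let $M$ be a randomized $\varepsilon$-menu. For a vertex $t$, take expectations in (6) under the distribution that $M$ provides against $t$. This gives
$$\frac\nu2\,\mathbb E\|y-v_t\|^2\le\delta+\nu t\cdot(\mathbb EG_t)_-\le2\delta .$$
So we can assign to $t$ an item of $M$ with $\|y-v_t\|\le2\sqrt{\delta/\nu}$.

If $s$ and $t$ are assigned the same item, and $d=\|s-t\|$, then Lemma B.1 gives
$$\frac{d^2}{1+3d^2}\le\frac{8\delta}\nu\le\frac1{50}.$$
As before, $1+3d^2\le50/47$, and hence $d\le3\sqrt{\delta/\nu}$. Thus $|M|$ balls of radius $3\sqrt{\delta/\nu}$ cover $S$. Since $\delta\le\sqrt{\delta/\nu}$, the concentric balls of radius $4\sqrt{\delta/\nu}$ cover $\mathcal C$. Comparing volumes,
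$$|M|\ge\big(40\sqrt{\nu\delta}\big)^{-K}\ge\Big(\frac{\sqrt\kappa}{3200}\Big)^K .\qquad∎$$

## C Omitted Proofs: Section 5

*Proof of Theorem 5.1.* **Upper bound.** Let $W=\sum_ib_i\log u_i(z_i^*)$. This is finite, because every buyer can afford a bundle of positive utility. Market clearing gives $\sum_jp_j^*=\sum_ip^*\cdot z_i^*\le1$. Hence $p^*\in P$ and $V^*\le V(p^*)\le1+W$.

Define $d_0=-1$ and $d_{k+1}=d_k+(d_k^2+\varepsilon)/3$. For $d\ge-1$, we have $e^d\ge1+d+d^2/3$ and $e^d\ge1/3$. Consequently,
$$e^{d_k+\varepsilon}\ge e^{d_k}+\varepsilon e^{d_k}\ge1+d_{k+1}. \tag{8}$$

Given $p\in P$, let $c_i=p\cdot z_i^*/b_i$, which lies in $[0,2/b_i]$. Choose $k$ with $d_k\le c_i-1<d_{k+1}$, and set $\hat c_i=1+d_{k+1}$. The oracle tells buyer $i$ the index $k$, and she buys $z_i^*/\hat c_i$. This bundle is affordable, since $\hat c_i>c_i$.

By (8), $\log\hat c_i\le c_i-1+\varepsilon$. We also have $\sum_jp_j\ge\sum_ip\cdot z_i^*=\sum_ib_ic_i$. By homogeneity, the objective in (2) therefore equals
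$$\sum_jp_j+W-\sum_ib_i\log\hat c_i\ \ge\ W+\sum_ib_i(c_i-\log\hat c_i)\ \ge\ W+1-\varepsilon\ \ge\ V^*-\varepsilon .$$

It remains to count the indices $k$ with $d_k\le2/b_i$. At most $1+6/\sqrt\varepsilon$ terms of the sequence lie in $[-\sqrt\varepsilon,\sqrt\varepsilon]$. For each integer $\ell\ge0$, at most $2(1+3\cdot2^{-\ell}/\sqrt\varepsilon)$ terms have absolute value between $2^\ell\sqrt\varepsilon$ and $2^{\ell+1}\sqrt\varepsilon$. Only $O(\log(1/(b_i\varepsilon)))$ values of $\ell$ are relevant. Buyer $i$ thus receives one of $O(\varepsilon^{-1/2}+\log(1/b_i))$ indices, and multiplying over the buyers gives the bound.

**Lower bound.** Take $m=n$, $b_i=1/n$, and $u_i(z_i)=z_{ii}$. At prices $p_i=e^{\theta_i}/n$,
$$V(p)=\frac1n\sum_i\big(e^{\theta_i}-\theta_i\big),$$
and $V(p)=+\infty$ if some price is zero. Thus $V^*=1$. For $\theta\in[-\sqrt\varepsilon,\sqrt\varepsilon]^n$, we have $p\in P$ and $V(p)\le1+\varepsilon$.

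A menu item with some $z_{ii}=0$ has objective $-\infty$, so consider an item with $z_{ii}=e^{-\tau_i}$. It is feasible at $p$ only if $\theta\le\tau$. Its objective is $V(p)-\frac1n\sum_i(\tau_i-\theta_i)$, which is at least $1-\varepsilon$ only if $\sum_i(\tau_i-\theta_i)\le2n\varepsilon$.

The points $\theta$ of the cube served by one item therefore lie in a simplex of volume $(2n\varepsilon)^n/n!\le(2e\varepsilon)^n$. The cube has volume $(2\sqrt\varepsilon)^n$, so at least $(e\sqrt\varepsilon)^{-n}$ items are needed. ∎
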